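\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,algorithm,algorithmic,cite}

\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\pb}{\boldsymbol{p}}
\newcommand{\qb}{\boldsymbol{q}}
\newcommand{\gb}{\boldsymbol{g}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\db}{\boldsymbol{d}}
\newcommand{\slk}{\boldsymbol{s}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\Db}{\boldsymbol{D}}
\newcommand{\Bb}{\boldsymbol{B}}
\newcommand{\lw}{l^2_w}
\newcommand{\Sc}{\mathcal{S}}

\newtheorem{mylem}{Lemma}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}
\newtheorem{myprop}{Proposition}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Convergence Proof for the Accelerated Dual Proximal Method in Infinite-horizon Constrained LQR}
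\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the theorem of Stathopoulos, Korda and Jones on accelerated forward-backward splitting for the infinite-horizon constrained linear quadratic regulator. We recover the $O(1/k^2)$ rate for the dual values and the $O(1/k)$ rates for inputs and states with the original constants, together with convergence of the multipliers and boundedness of the horizon. Two observations shorten the argument. In closed-loop coordinates the problem is a least-norm problem, and one estimate on the tails of trajectories both produces an optimal multiplier and bounds the horizon. In addition, a running average of the usual Lyapunov function is monotone, and it equals the squared distance from the iterate to a dual solution plus a term that is the same for all solutions. The multipliers turn out to converge in norm. Two examples show that a hypothesis used tacitly in the original work cannot be dropped from the claim about the horizon.
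\end{abstract}

\section{Introduction}
The \emph{constrained linear quadratic regulation (CLQR)} problem has infinitely many variables and constraints, but under mild conditions its solution follows the unconstrained LQ controller after a finite time~\cite{Sznaier,Chmielewski,Scokaert}. Stathopoulos, Korda and Jones~\cite{SKJ} compute this solution by applying \emph{accelerated forward-backward splitting (AFBS)} to the dual problem. The $k$th iterate is stored up to a horizon $T^k$, which is enlarged when necessary. Their main theorem gives rates for the dual values, the inputs and the states, and asserts that the multipliers converge weakly and that $T^k$ stays bounded.

The proof in~\cite{SKJ} has several layers. The dual rate and the weak convergence are quoted from Chambolle and Dossal~\cite{CD}, whose argument for the latter rests on summability estimates for the increments. The primal rates are deduced from strong duality as in~\cite{BTdual}. The horizon is treated by bounding the open-loop operators in a weighted space, passing weak convergence through three lemmas, and arguing by contradiction with hitting times. The existence of an optimal multiplier is stated without proof.

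The step quoted from~\cite{CD} has since become easier. The authors of~\cite{JR} and~\cite{BFN} prove convergence of accelerated iterates by subtracting the Lyapunov functions of two cluster points, and theirs is the simplest argument known to us. It first shows that the iterates are bounded. It then transfers a limit from an auxiliary sequence to the iterates, using the Stolz--Ces\`aro theorem or a related lemma on real sequences. The authors of~\cite{BM} give a complete exposition, and those of~\cite[Lemma~2.8]{CSR} a compact version based on the Toeplitz theorem. These general results say nothing about the horizon, and in their setting convergence in norm can fail~\cite{BTung}.

Our approach is to take as decision variable the deviation of the input from the LQ feedback, a familiar device in predictive control~\cite{RKR}. The dual rate then controls the whole trajectory uniformly in time, and this bounds the horizon directly. From that point on the multipliers live in a fixed finite-dimensional space. A similar reduction to finite dimensions is known for iterative thresholding~\cite{BL,GRV}.

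We keep the standard Lyapunov estimate of~\cite{FISTA,CD}, the passage from dual to primal rates of~\cite{BTdual}, and the comparison of two cluster points of~\cite{Opial,JR,BFN}. The simplifications lie elsewhere. On the control side, one short lemma (i) replaces the weak convergence lemmas and the hitting times, and (ii) yields an optimal multiplier and strong duality. No bound on an open-loop operator has to be proven. On the optimization side, we average the Lyapunov function itself. The resulting monotone quantity, which we have not seen in earlier work, removes (i) the separate proof of boundedness and (ii) the limit-transfer theorem. Beyond elementary analysis, we quote only the solution of the unconstrained LQR problem and the optimality conditions of a finite-dimensional quadratic program.

Section~\ref{sec:problem} rewrites and dualizes the problem, and Section~\ref{sec:afbs} recalls the algorithm. The theorem is proven in Section~\ref{sec:conv}, with one standard inequality verified in Appendix~\ref{app:step}. The remaining parts concern its scope: Section~\ref{sec:comp} covers two variants of the step, while Section~\ref{sec:examples} and Appendix~\ref{app:general} examine the hypotheses. Numbered references to~\cite{SKJ} are to its arXiv version.

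\section{Problem statement and dualization in closed-loop coordinates}\label{sec:problem}
We consider the problem
\begin{equation}\label{eq:clqr}
\begin{array}{ll}
\mbox{minimize} & f(\ub):=\frac12\sum_{i=0}^\infty \big(x_i^\top Qx_i+u_i^\top Ru_i\big)\\
\mbox{subject to} & x_{i+1}=Ax_i+Bu_i,\quad x_0=x_{\mathrm{init}},\\
& C_xx_i\le c_x,\quad C_uu_i\le c_u,\quad i\ge0.
\end{array}
\end{equation}
Bold symbols stand for sequences and for operators acting on them, and vector inequalities hold entrywise. The Euclidean norm is $|\cdot|$ and the norm of $l^2$ is $\|\cdot\|_2$. The hypotheses listed in~\cite{SKJ} are the following.

\begin{myas}\label{as:basic}
Problem~\eqref{eq:clqr} has a finite optimal value, $(A,B)$ is stabilizable, $Q\succeq0$ and $R\succ0$. The columns of $C_u$ are independent, and the origin is interior to $\{x\mid C_xx\le c_x\}$.
\end{myas}

We recall the unconstrained theory~\cite{LR}. For such $A,B,Q,R$, the least cost from the state $x$ in the absence of inequality constraints is $\frac12x^\top Px$, where $P\succeq0$ satisfies the Riccati equation
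\[
P=Q+A^\top PA-A^\top PBM^{-2}B^\top PA,\qquad M:=(R+B^\top PB)^{1/2}.
\]
It is attained by the LQ feedback $u=Kx$ with $K=-M^{-2}B^\top PA$.

\begin{myas}\label{as:tacit}
The spectral radius of $A+BK$ is less than one, $c_x>0$ and $c_u>0$.
\end{myas}

\begin{myrem}[Role of Assumption~\ref{as:tacit}]
This assumption is not listed in~\cite{SKJ}, but the construction of $T^k$ in~\cite[Lemma~2 and Eq.~(11)]{SKJ} relies on it: LQ trajectories are taken to tend to zero and eventually to satisfy all constraints strictly. If either the stability or the positivity is dropped, a finite $T^1$ need not exist (Section~\ref{sec:examples}). The claims of~\cite{SKJ} that do not involve $T^k$ are proven without this assumption in Appendix~\ref{app:general}.
\end{myrem}

Set $v_i=M(u_i-Kx_i)$. The map $\ub\mapsto\vb$ is an affine bijection, and the \emph{trajectory of $\vb$} is recovered from
\begin{equation}\label{eq:loop}
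u_i=Kx_i+M^{-1}v_i,\qquad x_{i+1}=(A+BK)x_i+BM^{-1}v_i,\qquad x_0=x_{\mathrm{init}}.
\end{equation}

\begin{mylem}\label{lem:square}
Let $r=\frac12x_{\mathrm{init}}^\top Px_{\mathrm{init}}$. Then $f(\ub)=r+\frac12\|\vb\|_2^2$ for every input sequence, where both sides may be infinite.
\end{mylem}
\begin{IEEEproof}
The Riccati equation gives $|v_i|^2=x_i^\top Qx_i+u_i^\top Ru_i+x_{i+1}^\top Px_{i+1}-x_i^\top Px_i$, and so
\[
2r+\sum_{i<N}|v_i|^2=\sum_{i<N}\big(x_i^\top Qx_i+u_i^\top Ru_i\big)+x_N^\top Px_N.
\]
Let $N\to\infty$. If $f(\ub)=\infty$, both sides diverge. Otherwise $\frac12x_N^\top Px_N$ tends to zero, because it is at most the cost that $\ub$ incurs from time $N$ on.
\end{IEEEproof}

Define a linear map $\Db$ and a sequence $\db$ by writing the constraint residual of \emph{stage} $i\ge0$ as
\[
[\Db\vb-\db]_i=\begin{bmatrix}C_uu_i-c_u\\ C_xx_{i+1}-c_x\end{bmatrix}.
\]
Stage $i$ involves only $v_0,\dots,v_i$. The constraint on $x_0$ holds by feasibility, so~\eqref{eq:clqr} asks for the point of least norm in $\{\vb\in l^2\mid \Db\vb\le\db\}$. This set is a nonempty intersection of closed half-spaces. Hence there is a unique solution $\vb^\infty$, whose trajectory we denote by $(\xb^\infty,\ub^\infty)$.

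By~\eqref{eq:loop}, $\xb$ is a geometrically decaying free response plus the convolution of $\vb$ with a geometrically decaying kernel. The trajectory of any $\vb\in l^2$ therefore lies in $l^2$, and there is a $\kappa>0$ such that the trajectories of $\vb,\vb'\in l^2$ satisfy
\begin{equation}\label{eq:kappa}
\|\xb-\xb'\|_2+\|\ub-\ub'\|_2\le\kappa\|\vb-\vb'\|_2.
\end{equation}

\begin{mylem}[Uniform tails]\label{lem:tail}
Let $\bar\vb\in l^2$ and let $\Sc$ be a neighborhood of the origin in the state space. There exist $N$ and $\epsilon>0$ such that, whenever $\|\vb-\bar\vb\|_2\le\epsilon$, the trajectory of $\vb$ satisfies
\[
x_i\in\Sc\quad\mbox{and}\quad[\Db\vb-\db]_i<0\qquad\mbox{for all } i\ge N.
\]
\end{mylem}
\begin{IEEEproof}
Choose $\eta>0$ so that $|x|,|u|\le2\eta$ implies $x\in\Sc$, $C_xx<c_x$ and $C_uu<c_u$. Choose $N$ so that the trajectory of $\bar\vb$ has $|\bar x_i|,|\bar u_i|\le\eta$ for $i\ge N$. By~\eqref{eq:kappa}, $\epsilon=\eta/\kappa$ works.
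\end{IEEEproof}

We now dualize. Fix any $w\in(0,1]$. As in~\cite{SKJ}, multipliers are nonpositive and belong to the space $\lw$ with inner product $\langle\lam,\nub\rangle=\sum_iw^i\lambda_i^\top\nu_i$. Its norm is written $\|\cdot\|$, also for inputs and states, so that $\|\cdot\|\le\|\cdot\|_2$. By~\eqref{eq:kappa}, $\Db\colon l^2\to\lw$ is bounded, and we write $\Db^\star$ for its adjoint. The Lagrangian $r+\frac12\|\vb\|_2^2+\langle\lam,\db-\Db\vb\rangle$ is minimized at $\vb=\Db^\star\lam$ with value $-h^\star(\lam)$, where
\begin{equation}\label{eq:h}
h^\star(\lam)=\tfrac12\|\Db^\star\lam\|_2^2-\langle\lam,\db\rangle-r,\qquad \nabla h^\star(\lam)=\Db\Db^\star\lam-\db.
\end{equation}
The dual problem is to minimize $F$, which equals $h^\star(\lam)$ for $\lam\le0$ and $+\infty$ elsewhere. Our change of variables alters neither the cost nor the residuals, so this is the dual problem of~\cite{SKJ}.

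Let $\slk=\db-\Db\vb^\infty\ge0$ be the optimal slack. When $w=1$ we have $\db\notin\lw$, and we read the gradient entrywise and $\langle\lam,\db\rangle$ as a series. This series is a finite sum if $\lam$ is finitely supported. It has a value in $[-\infty,\infty)$ if $\lam\le0$, since $\db=\Db\vb^\infty+\slk$. The same substitution in~\eqref{eq:h} gives the identity
\begin{equation}\label{eq:gap}
F(\lam)+f(\ub^\infty)=\tfrac12\|\Db^\star\lam-\vb^\infty\|_2^2+\langle-\lam,\slk\rangle\qquad(\lam\le0),
\end{equation}
in which both terms on the right are nonnegative.

\begin{mylem}\label{lem:dual}
The minimum of $F$ is attained and equals $-f(\ub^\infty)$. Every minimizer is finitely supported.
\end{mylem}
\begin{IEEEproof}
Take $N$ from Lemma~\ref{lem:tail} with $\bar\vb=\vb^\infty$. If the constraints of the stages $i\ge N$ are deleted, $\vb^\infty$ remains a local, hence global, minimizer. The remaining constraints involve only $v_0,\dots,v_{N-1}$. Thus $v_i^\infty=0$ for $i\ge N$, and the first $N$ entries solve a finite-dimensional convex quadratic program. A solution of such a program always admits Karush--Kuhn--Tucker multipliers, the constraints being affine~\cite[Chapter~5]{BV}. So there is a $\lam\le0$, supported in $i<N$, with $\vb^\infty=\Db^\star\lam$ and $\langle\lam,\slk\rangle=0$, and for this $\lam$ the right side of~\eqref{eq:gap} vanishes. It must then vanish at every minimizer. Since $s_i>0$ for $i\ge N$, every minimizer is supported in $i<N$.
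\end{IEEEproof}

\section{The AFBS iteration and its horizon}\label{sec:afbs}
Let $L>0$ be a Lipschitz constant of $\nabla h^\star$. By~\eqref{eq:h},
\begin{equation}\label{eq:L}
\|\Db^\star\lam\|_2^2=\langle\lam,\nabla h^\star(\lam)-\nabla h^\star(\mathbf 0)\rangle\le L\|\lam\|^2.
\end{equation}
The method is given below. In~\cite{SKJ} it is stated for $a>2$, and we also allow $a=2$.

\begin{algorithm}[H]
\caption{AFBS for the dual problem \cite[Algorithm~1]{SKJ}}\label{al:afbs}
\begin{algorithmic}
\STATE Fix $a\ge2$. Set $\lam^{-1}=\lam^0=\mathbf 0$, $\alpha^0=0$, and $\alpha^k=\frac{k-1}{k+a}$ for $k\ge1$.
\FOR{$k=0,1,\dots$}
\STATE 1: $\hat\lam^k=\lam^k+\alpha^k(\lam^k-\lam^{k-1})$
\STATE 2: $\lam^{k+1}=\min\{\hat\lam^k-\frac1L\nabla h^\star(\hat\lam^k),0\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $(\xb^k,\ub^k)$ and $(\hat\xb^k,\hat\ub^k)$ be the trajectories of the Lagrangian minimizers $\vb^k=\Db^\star\lam^k$ and $\hat\vb^k=\Db^\star\hat\lam^k$. If $\lam$ vanishes from stage $T$ on, then so does $\Db^\star\lam$, and its trajectory follows the LQ feedback from time $T$ on. This is the form in which $(\xb^k,\ub^k)$ is written in~\cite[Eq.~(12)]{SKJ}.

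The horizon is updated by the rule in~\cite[Eq.~(11)]{SKJ}. Fix a neighborhood $\Sc$ of the origin such that LQ trajectories starting in $\Sc$ never violate a constraint. Set $T^0=0$, and let $T^{k+1}$ be the least $T\ge T^k$ for which some $\tau\ge T$ satisfies
\begin{equation}\label{eq:rule}
\hat x^k_\tau\in\Sc\qquad\mbox{and}\qquad[\Db\hat\vb^k-\db]_i<0\quad\mbox{for } T\le i\le\tau.
\end{equation}
The next lemma corresponds to~\cite[Lemma~2]{SKJ}.

\begin{mylem}\label{lem:support}
Each $T^k$ is finite, and $\lambda_i^k=\hat\lambda_i^k=0$ for $i\ge T^k$.
\end{mylem}
\begin{IEEEproof}
This is clear for $k=0$. Suppose it holds for $k$. By Lemma~\ref{lem:tail} with $\bar\vb=\hat\vb^k$, any large $T=\tau$ satisfies~\eqref{eq:rule}, so $T^{k+1}$ is finite. From the time $\tau$ associated with $T^{k+1}$ onward, $\hat\xb^k$ is an LQ trajectory starting in $\Sc$. Hence $[\nabla h^\star(\hat\lam^k)]_i=[\Db\hat\vb^k-\db]_i\le0$ for all $i\ge T^{k+1}$. For these $i$, Step~2 gives $\lambda_i^{k+1}=0$, and Step~1 then gives $\hat\lambda_i^{k+1}=0$.
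\end{IEEEproof}

\section{Convergence results}\label{sec:conv}
We can now prove~\cite[Theorem~1]{SKJ}, with convergence in norm in place of weak convergence in point~(ii). Below, $\lam^\infty$ is an arbitrary minimizer of $F$, and $\mu>0$ is a strong convexity modulus of $f$ on $\lw$, for instance the least eigenvalue of $R$. The operator $\Bb$ maps an input sequence to the states it generates from the zero initial state, and $\|\Bb\|$ is its norm on $\lw$.

\begin{thm}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{as:basic} and~\ref{as:tacit}, Algorithm~\ref{al:afbs} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The dual values satisfy
\[
F(\lam^k)-F(\lam^\infty)\le\frac{a^2L}{2(k+a-1)^2}\|\lam^0-\lam^\infty\|^2.
\]
\item The multipliers $\lam^k$ converge in norm to a minimizer of $F$.
\item The inputs converge in norm to $\ub^\infty$, with
\[
\|\ub^k-\ub^\infty\|\le a\sqrt{\frac L\mu}\,\frac{\|\lam^0-\lam^\infty\|}{k+a-1}.
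\]
\item The states converge in norm to $\xb^\infty$, and whenever $\|\Bb\|$ is finite,
\[
\|\xb^k-\xb^\infty\|\le a\sqrt{\frac{\|\Bb\|^2L}{\mu}}\,\frac{\|\lam^0-\lam^\infty\|}{k+a-1}.
\]
\item The horizons satisfy $\sup_kT^k<\infty$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
We leave point (ii) to the end, where it has become a finite-dimensional statement.
\begin{enumerate}
\item[(i)] Put $t_k=(k+a-1)/a$ and $\theta_k=1/t_{k+1}\in(0,1]$. Since $k(k+a)\le(k+a-1)^2$ for $a\ge2$, we have $t_{k+1}(t_{k+1}-1)\le t_k^2$. Define $\zb^0=\lam^0$ and $\zb^{k+1}=\lam^k+t_{k+1}(\lam^{k+1}-\lam^k)$. As $\alpha^k=\theta_k(t_k-1)$ for $k\ge1$, we have for all $k\ge0$
\begin{equation}\label{eq:avg}
\lam^{k+1}=(1-\theta_k)\lam^k+\theta_k\zb^{k+1},\qquad \hat\lam^k=(1-\theta_k)\lam^k+\theta_k\zb^k.
\end{equation}
Let $\delta_k=\frac2L(F(\lam^k)-\min F)\ge0$, and for a minimizer $\pb$ of $F$ let
\[
E_k(\pb)=t_{k+1}(t_{k+1}-1)\delta_k+\|\zb^k-\pb\|^2.
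\]
The projected gradient step satisfies (Lemma~\ref{lem:step} in Appendix~\ref{app:step})
\[
F(\lam^{k+1})+\tfrac L2\|\lam^{k+1}-\nub\|^2\le F(\nub)+\tfrac L2\|\hat\lam^k-\nub\|^2
\]
for all finitely supported $\nub\le0$. Take $\nub=(1-\theta_k)\lam^k+\theta_k\pb$. Convexity of $F$ and~\eqref{eq:avg} give
\begin{equation}\label{eq:one}
\delta_{k+1}+\theta_k^2\|\zb^{k+1}-\pb\|^2\le(1-\theta_k)\delta_k+\theta_k^2\|\zb^k-\pb\|^2.
\end{equation}
Multiplying by $t_{k+1}^2$, we obtain
\begin{equation}\label{eq:energy}
E_{k+1}(\pb)\le t_{k+1}^2\delta_{k+1}+\|\zb^{k+1}-\pb\|^2\le E_k(\pb).
\end{equation}
Hence $t_k^2\delta_k\le E_0(\lam^\infty)=\|\lam^0-\lam^\infty\|^2$, which is the claim for $k\ge1$. For $k=0$, it follows from $t_0<1$ and $F(\mathbf 0)-\min F=\frac12\|\Db^\star\lam^\infty\|_2^2\le\frac L2\|\lam^\infty\|^2$, by~\eqref{eq:gap} and~\eqref{eq:L}.

\item[(iii)] By~\eqref{eq:gap} and Lemma~\ref{lem:dual}, $\frac12\|\vb^k-\vb^\infty\|_2^2\le F(\lam^k)-\min F$. Point (i) therefore gives
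\begin{equation}\label{eq:vrate}
\|\vb^k-\vb^\infty\|_2\le\sqrt L\,\|\lam^0-\lam^\infty\|/t_k.
\end{equation}
The claim follows because, by strong convexity and Lemma~\ref{lem:square},
\[
\tfrac\mu4\|\ub^k-\ub^\infty\|^2\le f(\ub^k)+f(\ub^\infty)-2f\big(\tfrac12(\ub^k+\ub^\infty)\big)=\tfrac14\|\vb^k-\vb^\infty\|_2^2.
\]

\item[(iv)] Convergence follows from~\eqref{eq:kappa} and~\eqref{eq:vrate}. The bound follows from point (iii) and $\xb^k-\xb^\infty=\Bb(\ub^k-\ub^\infty)$.

\item[(v)] Take $N$ and $\epsilon$ from Lemma~\ref{lem:tail} with $\bar\vb=\vb^\infty$. By~\eqref{eq:vrate}, $\hat\vb^k=\vb^k+\alpha^k(\vb^k-\vb^{k-1})$ tends to $\vb^\infty$ in $l^2$, so it is within $\epsilon$ of $\vb^\infty$ from some index $k_0$ on. For $k\ge k_0$, the choice $T=\tau=\max\{T^k,N\}$ satisfies~\eqref{eq:rule}, whence $T^{k+1}\le\max\{T^k,N\}$. Thus $T^k\le\max\{T^{k_0},N\}$ for all $k$.

\item[(ii)] For a minimizer $\pb$, average the numbers $E_k=E_k(\pb)$ with the weights of~\eqref{eq:avg}:
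\[
\bar E_0=E_0,\qquad \bar E_{k+1}=(1-\theta_k)\bar E_k+\theta_kE_{k+1}.
\]
These averages are nonincreasing, because $\bar E_k\ge E_k$ and~\eqref{eq:energy} imply $\bar E_k\ge\bar E_{k+1}\ge E_{k+1}$. Moreover,~\eqref{eq:avg} gives
\[
(1-\theta_k)\|\lam^k-\pb\|^2+\theta_k\|\zb^{k+1}-\pb\|^2=\|\lam^{k+1}-\pb\|^2+\theta_k(1-\theta_k)\|\zb^{k+1}-\lam^k\|^2.
\]
The last term and the $\delta$-term of $E_{k+1}$ are nonnegative and do not involve $\pb$. By induction,
\begin{equation}\label{eq:fejer}
\bar E_k(\pb)=\|\lam^k-\pb\|^2+\gamma_k,\qquad\mbox{with $\gamma_k\ge0$ independent of $\pb$.}
\end{equation}
In particular, $(\lam^k)$ is bounded. By point (v) and Lemma~\ref{lem:support} it lies in a finite-dimensional space, on which $h^\star$ is continuous. So it has cluster points, and by point (i) they minimize $F$. If $\pb$ and $\qb$ are two of them, then
\[
\|\lam^k-\pb\|^2-\|\lam^k-\qb\|^2=\bar E_k(\pb)-\bar E_k(\qb)
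\]
converges, being a difference of nonincreasing nonnegative sequences. Along the two subsequences its limit is $-\|\pb-\qb\|^2$ and $\|\pb-\qb\|^2$, respectively. Hence $\pb=\qb$, and $(\lam^k)$ converges.
\end{enumerate}
\end{IEEEproof}

\begin{myrem}[Hitting times]
The argument for point (v) in~\cite{SKJ} uses the first time $\tau^k\ge T^k$ at which the $k$th trajectory is interior to $\Sc$, and the corresponding time $\tau^\infty$ of the optimal trajectory. From $\tau^k>\tau^\infty$ it infers that the $k$th trajectory is not interior to $\Sc$ at time $\tau^\infty$. That inference is not available when $T^k>\tau^\infty$. The proof above does not need it, since Lemma~\ref{lem:tail} controls all late times at once.
\end{myrem}

\begin{myrem}[Role of the weight]
By~\eqref{eq:kappa} and~\eqref{eq:vrate}, inputs and states converge at rate $O(1/k)$ in the unweighted norm. This holds for every $w\in(0,1]$, even if $A$ is unstable. It also covers cases where $\|\Bb\|=\infty$, such as the integrator $A=B=1$ with the weight $w=1$ prescribed in~\cite{SKJ}.
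\end{myrem}

\section{Computational aspects}\label{sec:comp}
The implementation in~\cite{SKJ} allows an adaptive stepsize and rescales the gradient. The same proof covers both changes.

\subsection{Backtracking}
With the backtracking rule of~\cite{FISTA}, iteration $k$ uses a constant $L_k>0$ in place of $L$. The sequence $(L_k)$ is nondecreasing and bounded, and it satisfies $\|\Db^\star(\lam^{k+1}-\hat\lam^k)\|_2^2\le L_k\|\lam^{k+1}-\hat\lam^k\|^2$. This is the only instance of~\eqref{eq:L} that Lemma~\ref{lem:step} uses. With $\delta_k=\frac2{L_k}(F(\lam^k)-\min F)$, inequality~\eqref{eq:one} remains true because $L_{k+1}\ge L_k$. Theorem~\ref{thm:main} thus holds for $k\ge1$ with $\sup_kL_k$ in place of $L$.

\subsection{Scaling of the gradient}
Formula~\eqref{eq:h} is the gradient in $\lw$. The formula in~\cite[Lemma~1]{SKJ} carries a further factor $w^i$ in stage $i$, which makes it the gradient for the unweighted inner product. To treat it, multiply stage $i$ of $\Db$ and $\db$ by $w^i$ and take the multipliers in $l^2$. The operator $\Db$ stays bounded and no residual changes sign. The theorem then holds with the multipliers and $L$ measured in $l^2$.

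\section{Examples}\label{sec:examples}
The two systems below satisfy Assumption~\ref{as:basic}, and each violates only one part of Assumption~\ref{as:tacit}. In both, the LQ trajectory from $x_{\mathrm{init}}$, which is the trajectory of $\hat\vb^0=\mathbf 0$, violates a constraint at every stage. Then $\lambda_i^1\ne0$ for all $i$ and no finite $T^1$ exists, so point (v) is false under Assumption~\ref{as:basic} alone.

\subsection{An input constraint through the origin}
Take $A=\frac12$, $B=Q=R=1$ and $x_{\mathrm{init}}=1$, with constraints $|x_i|\le2$ and $u_i\ge0$. The zero input is feasible and has finite cost. Since $P>0$, we have $K=-\frac{P}{2(1+P)}<0$ and $A+BK=\frac1{2(1+P)}\in(0,1)$. The LQ input is therefore negative at all times.

\subsection{A marginally stable closed loop}
Take $Q=0$, $R=1$ and
\[
A=\begin{bmatrix}1&0\\0&\frac12\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad x_{\mathrm{init}}=\begin{bmatrix}2\\1\end{bmatrix},
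\]
with constraints $\begin{bmatrix}1&-1\end{bmatrix}x_i\le1$ and $|u_i|\le1$. The input $(-1,0,0,\dots)$ is feasible and has finite cost. Here $P=0$ and $K=0$, and the LQ trajectory $x_i=(2,2^{-i})$ violates the state constraint for every $i\ge1$.

\section{Conclusion}
We have derived the convergence theorem of~\cite{SKJ} from three facts: the tail estimate of Lemma~\ref{lem:tail}, the identity~\eqref{eq:gap} and the Lyapunov inequality~\eqref{eq:energy}. Bounding the horizon before studying the multipliers avoids the weak topology and gives convergence in norm. The averaging step~\eqref{eq:fejer} uses only~\eqref{eq:avg} and~\eqref{eq:energy}, so it applies equally to accelerated proximal gradient methods for general convex problems.

\appendices
\section{The projected gradient inequality}\label{app:step}
The following is a special case of~\cite[Lemma~2.3]{FISTA}. We include its proof.

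\begin{mylem}\label{lem:step}
Let $\lam^+=\min\{\hat\lam-\frac1L\nabla h^\star(\hat\lam),0\}$ and $\nub\le0$, where $\hat\lam$, $\lam^+$ and $\nub$ are finitely supported. Then
\[
F(\lam^+)+\tfrac L2\|\lam^+-\nub\|^2\le F(\nub)+\tfrac L2\|\hat\lam-\nub\|^2.
\]
\end{mylem}
\begin{IEEEproof}
Let $\gb=\nabla h^\star(\hat\lam)$. An entry of $L(\hat\lam-\lam^+)-\gb$ is nonzero only where clipping occurs. There it is positive, and the same entry of $\lam^+-\nub$ is nonnegative. Hence $\langle\gb,\lam^+-\nub\rangle\le L\langle\hat\lam-\lam^+,\lam^+-\nub\rangle$. Expanding the quadratic $h^\star$ about $\hat\lam$ and using~\eqref{eq:L}, we get
\begin{align*}
F(\lam^+)-F(\nub)&=\langle\gb,\lam^+-\nub\rangle+\tfrac12\|\Db^\star(\lam^+-\hat\lam)\|_2^2-\tfrac12\|\Db^\star(\nub-\hat\lam)\|_2^2\\
&\le L\langle\hat\lam-\lam^+,\lam^+-\nub\rangle+\tfrac L2\|\hat\lam-\lam^+\|^2\\
&=\tfrac L2\|\hat\lam-\nub\|^2-\tfrac L2\|\lam^+-\nub\|^2.
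\end{align*}
\end{IEEEproof}

\section{Convergence without Assumption~\ref{as:tacit}}\label{app:general}
The statement of~\cite[Theorem~1]{SKJ} presupposes that $L$, $\lam^\infty$ and, in point (iv), $\|\Bb\|$ exist. We show that its first four points need nothing more. This appendix is not used in the proof of Theorem~\ref{thm:main}.

\begin{myprop}
Let Assumption~\ref{as:basic} hold, let $\nabla h^\star$ have Lipschitz constant $L$, and let $F$ have a minimizer. Then points (i) and (iii) of Theorem~\ref{thm:main} hold, point (iv) holds if $\Bb$ is bounded, and $\lam^k$ converges weakly to a minimizer of $F$.
\end{myprop}
\begin{IEEEproof}
Lemma~\ref{lem:square} and the existence of $\vb^\infty$ did not use Assumption~\ref{as:tacit}. For finitely supported $\lam$, the sequence $\Db^\star\lam$ is given by finite sums, and~\eqref{eq:h} and~\eqref{eq:L} hold. Thus $\Db$ is again bounded, and~\eqref{eq:gap} follows as before.

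We replace the finitely supported sequences by the subspace $V=\{\lam\in\lw\mid\langle|\lam|,\slk\rangle<\infty\}$, where $|\lam|$ is taken entrywise. By~\eqref{eq:gap}, $V$ contains all minimizers. A step from $\hat\lam\in V$ has the form
\[
\lam^+=\min\{\eb+\slk/L,0\},\qquad \eb=\hat\lam-\tfrac1L\Db(\Db^\star\hat\lam-\vb^\infty)\in\lw.
\]
On the support of $\lam^+$ we have $|\lam^+|\le|\eb|$ and $\slk\le L|\eb|$, so $\lam^+\in V$. Hence all iterates lie in $V$. Lemma~\ref{lem:step} holds on $V$, since all series in its proof converge absolutely.

Taking $\hat\lam=\nub=\lam^\infty$ in that lemma gives $\lam^+=\lam^\infty$. Entry by entry, this says that $\vb=\Db^\star\lam^\infty$ is feasible and that $\langle\lam^\infty,\db-\Db\vb\rangle=0$. Therefore $-\min F=r+\frac12\|\vb\|_2^2\ge f(\ub^\infty)$, and~\eqref{eq:gap} gives equality. The proofs of point (i), point (iii), the bound in point (iv) and~\eqref{eq:fejer} now apply unchanged.

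On the cone $\lam\le0$, the function $F$ is the supremum of the continuous convex functions obtained by truncating the series $\langle-\lam,\slk\rangle$ in~\eqref{eq:gap}. It is thus weakly lower semicontinuous, and the weak cluster points of the bounded sequence $(\lam^k)$ minimize it. Finally, $\|\lam^k-\pb\|^2-\|\lam^k-\qb\|^2$ is a continuous affine function of $\lam^k$, so the last step of the proof of point (ii) shows that any two weak cluster points coincide.
\end{IEEEproof}

\end{document}
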